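# On the Reduction of Nonlinear Programs to Linear Ones: Pseudolinearity and a Sharp Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cambini and Carosi showed that pseudolinear quadratic fractional functions can be minimized and maximized through linear problems. We study how far this extends to other objectives of a fixed number of variables on a cube. The feasible polytope is accessed only through linear problems with convex side constraints, and the cost is the number of these problems. For a dense set of $C^2$ objectives, obtained by a random construction, both optima can be found to accuracy $\varepsilon$ over every rational polytope of encoding length $L$, at a cost polynomial in $L$ and $\log(1/\varepsilon)$. Among objectives with a Hölder continuous Hessian and no stationary points, only the pseudolinear ones have this property, and we determine exactly which moduli of continuity force this conclusion. For objectives of Hölder smoothness $s>2$ with no stationary points, whose Hessian restricted to the level sets is nonsingular with $\nu\geqslant1$ negative eigenvalues, the least attainable cost of minimization is $\varepsilon^{-\nu/2}\min\{1,L\varepsilon^{\nu/s}\}$. This holds up to powers of $\log(1/\varepsilon)$, for small $\varepsilon$ and $L\geqslant C\log^2(1/\varepsilon)$.

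**AMS Subject Classifications:** 90C26, 90C32, 90C60

**Key words:** Generalized convexity, Fractional programming, Branch and bound, Oracle complexity

## 1. Introduction

A common way to solve a nonconvex program is to replace it with a short sequence of linear problems over the same feasible region. This works particularly well for *pseudolinear* objectives, those which are pseudoconvex and pseudoconcave at once. Their level sets lie on hyperplanes, so bisection on the level handles both minimization and maximization.

Cambini and Carosi [4] characterized the pseudolinear functions of the form

$$g(x)=\frac{\frac12x^TQx+q^Tx+q_0}{b^Tx+b_0}+c^Tx,\qquad b\neq0, \tag{1}$$

on the halfspace $X=\{x: b^Tx+b_0>0\}$ (see [18] for other domains). They then listed four cases in which $g$ can be optimized in both senses by linear or linear fractional programming. Close to these cases the problem is already hard. It is NP-hard to minimize over a polytope a quadratic function with one negative eigenvalue [17], or the function $x_1-1/x_2$ [14]. For a quadratic function with $k$ negative eigenvalues, the method of Vavasis [21] reaches accuracy $\varepsilon$ with about $\varepsilon^{-k/2}$ convex subproblems.

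One may therefore expect that only objectives with flat level sets can be optimized in both senses by few linear problems. The purpose of this paper is to show that this depends on smoothness, and that less smoothness can make the problem easier. Let the objective be defined on a cube in $\mathbb R^n$, with $n$ fixed, and let $L$ be the encoding length of the feasible polytope, whose description may use any number of auxiliary variables. We prove the following.

- Arbitrarily close to any $C^2$ function, in the $C^2$ norm, there is one which can be minimized and maximized over every rational polytope by $O(L\log^{2n+2}(1/\varepsilon))$ linear problems (Corollary 16).
- For functions without stationary points whose Hessian has modulus of continuity $\omega$, a polynomial bound of this kind forces pseudolinearity if and only if $\liminf_{h\to0}\omega(h)\log^a(1/h)=0$ for all $a>0$ (Theorem 15).
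- For nondegenerate level sets of a given inertia, our upper and lower bounds agree up to logarithmic factors in every smoothness class $C^{d,\omega}$ with $d\geqslant 2$, provided that $L\geqslant C\log^2(1/\varepsilon)$ (Corollary 14).

These results count linear problems, and the lower bounds concern methods which see the feasible set only through them. We make no claim about running time on a Turing machine.

The closest earlier result we know of is the smoothed analysis of low-rank quasiconcave minimization by Kelner and Nikolova [13]. There the polytope is fixed first, the objective is perturbed at random, and the bound holds on average. Here the perturbed objective is fixed first, and the bound holds for all rational polytopes, including those designed against it. Our construction is a multiscale form of the isolation technique [16]. Fixing the random weights for all inputs by a union bound is familiar from complexity theory [19]. The perturbation limits the clustering of boxes in branch and bound, a phenomenon studied in [8]. A related effect of roughness is known for the maximization of a Brownian path on an interval [11].

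## 2. Preliminary results

Throughout, $n\geqslant2$ and $K\subset\mathbb R^n$ is a closed cube with rational vertices and edges parallel to the axes. If $\nabla F(x)\neq0$, the *restricted Hessian* of $F$ at $x$ is the quadratic form $v^T\nabla^2F(x)v$ on the hyperplane $\nabla F(x)^Tv=0$. We say that $F\in C^2(K)$ has *index* $\nu$ if, at every point of $K$, the gradient is nonzero and the restricted Hessian is nonsingular with exactly $\nu$ negative eigenvalues. The functions of index $\nu$ form an open subset of $C^2(K)$.

We use three known results. The first is from [5, 6] and the second can be found in [7]. The third is implicit in [15] and is stated as Lemma 1 of [9].

PROPOSITION 1. *A $C^2$ function with nonzero gradient on an open convex set is pseudoconvex if and only if its restricted Hessian is positive semidefinite everywhere. Hence it is pseudolinear if and only if its restricted Hessian vanishes everywhere.*

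PROPOSITION 2. *If a symmetric matrix $A$ is positive definite on $\ker B$, then $A+\lambda B^TB$ is positive definite for all large $\lambda$.*

PROPOSITION 3. *Let $a_1,\dots,a_p\in\mathbb R$ and let $\xi_1,\dots,\xi_p$ be independent exponential random variables of mean $1$. The probability that more than $r$ of the numbers $a_i-\xi_i$ lie within $1$ of the smallest is at most $(1-1/e)^r$.*

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(1)=1$. For an integer $d\geqslant2$, let $C^{d,\omega}(K)$ be the Banach space of $C^d$ functions whose derivatives of order $d$ have modulus of continuity $O(\omega)$, with the usual norm. For $0<\varepsilon\leqslant1/2$ define $\ell$ and $H$ by

$$\ell=\lceil\log_2(1/\varepsilon)\rceil,\qquad H^d\omega(H)=\varepsilon .$$

Thus $H$ is the scale at which Taylor polynomials of degree $d$ have error $O(\varepsilon)$. Since $h\leqslant\omega(h)\leqslant1$ on $[0,1]$, we have

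$$\sqrt\varepsilon\leqslant H\leqslant\varepsilon^{1/(d+1)},\qquad \frac H{\sqrt\varepsilon}=\big(H^{d-2}\omega(H)\big)^{-1/2}\to\infty\quad\text{as }\varepsilon\to0. \tag{2}$$

A *coded family* is a family of nonempty compact subsets of $K$ in which every member has a positive integer *size*, and at most $2^L$ members have size $L$. The main example is the family of rational polytopes

$$S=\{x\in\mathbb R^n:\ Ax+By\leqslant a\text{ for some }y\}\subseteq K .$$

The size of $S$ is the least number of bits needed to list the nonzero coefficients of such a rational system, together with their positions. Another coded family is obtained by requiring some variables to be bounded integers.

As in Case 4 of [4, Section 5], we allow side constraints in the variables of the objective. A *linear problem on $S$* is a problem

$$\min\{c^Tx:\ x\in S\cap Z\},\qquad Z\subseteq\mathbb R^n\text{ closed and convex}.$$

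Its answer is an optimal solution, or the statement that $S\cap Z=\emptyset$. A method knows $F$, $\varepsilon$ and $L$, and learns about $S$ only by posing linear problems, chosen adaptively. Whichever optimal solutions it receives, it must return an *$\varepsilon$-minimizer*, that is, a point $x\in S$ with $F(x)\leqslant\min_SF+\varepsilon$.

We write $N(F;\varepsilon,L)$ for the least number of linear problems which suffices for all rational polytopes of size at most $L$. We call $F$ *reducible* if $N(F;\varepsilon,L)$ and $N(-F;\varepsilon,L)$ are bounded by a polynomial in $L$ and $\ell$. Pseudolinear functions are reducible, since bisection takes $O(\ell)$ steps.

Constants, including those in $O(\cdot)$, may depend on the objective, $K$, $d$, $\omega$ and the coded family. They never depend on $\varepsilon$, $L$ or $S$.

The next lemma is the local conditional gradient method of Garber and Hazan [10], in the form we need.

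LEMMA 4. *Let $S,Z\subseteq K$ be compact and convex. Let $\psi\in C^2(K)$ satisfy $\mu I\preceq\nabla^2\psi\preceq\Lambda I$ and $|\psi|\leqslant\Lambda$ on $Z$, with $\mu>0$. For $0<\delta\leqslant1$, one can find a $\delta$-minimizer of $\psi$ on $S\cap Z$, or detect that this set is empty, with $C\log(2/\delta)$ linear problems. Here $C$ depends only on $n,\mu,\Lambda$.*

*Proof.* One linear problem gives a feasible point if there is one. Let $x^*$ be the minimizer, and suppose that a feasible $x$ with $\psi(x)-\psi(x^*)\leqslant\Delta$ is known. By strong convexity, $|x-x^*|\leqslant r=\sqrt{2\Delta/\mu}$. Let $y$ minimize $\nabla\psi(x)^Ty$ over $y\in S\cap Z$ with $\|y-x\|_\infty\leqslant r$. Then

$$\nabla\psi(x)^T(y-x)\leqslant\nabla\psi(x)^T(x^*-x)\leqslant\psi(x^*)-\psi(x).$$

With $\gamma=\mu/(2n\Lambda)$ we obtain

$$\psi(x+\gamma(y-x))-\psi(x^*)\leqslant(1-\gamma)\Delta+\tfrac12\Lambda\gamma^2nr^2=(1-\gamma/2)\Delta .$$

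Iterate, starting from $\Delta=2\Lambda$. □

## 3. A Dense Class of Objectives Requiring Few Linear Problems

In this section we build objectives whose nearly optimal points lie in few small cubes, for all feasible sets of a coded family at once. Fix the family, and rescale so that $K=[0,1]^n$. Let $\mathcal D_m$ be the set of the $2^{mn}$ closed dyadic subcubes of side $2^{-m}$, and put

$$\sigma_m=m^{-3}\,2^{-dm}\,\omega(2^{-m}),\qquad m\geqslant1.$$

We call $G\in C^{d,\omega}(K)$ *isolating* if there are $\eta,C>0$ such that, for every member $S$ of size $L$ and every $m\geqslant1$,

$$\{x\in S:\ G(x)\leqslant\min\nolimits_SG+\eta\sigma_m\}\ \text{ meets at most }C(L+m)\text{ cubes of }\mathcal D_m, \tag{3}$$

and the same holds for $-G$.

Fix a $C^\infty$ function $\chi$ which equals $1$ on $[0,1]^n$ and has support in $(-1,2)^n$. For $D=2^{-m}(j+[0,1]^n)$ put $\chi_D(x)=\chi(2^mx-j)$. Take independent exponential variables $\xi_D,\xi'_D$ of mean $1$ and set

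$$W=\sum_{m\geqslant1}W_m,\qquad W_m=\sigma_m\sum_{D\in\mathcal D_m}(\xi'_D-\xi_D)\chi_D .$$

LEMMA 5. *For every $F\in C^{d,\omega}(K)$ and $\eta>0$, the function $G=F+\eta W$ is almost surely isolating. Moreover $\mathbb E\|W\|_{C^{d,\omega}}<\infty$, so that the isolating functions are dense in $C^{d,\omega}(K)$.*

*Proof.* Let $\Xi_m$ be the largest of the $2^{mn+1}$ variables occurring in $W_m$. Then $\mathbb E\,\Xi_m=O(m)$. Each point lies in the support of at most $3^n$ of the functions $\chi_D$, $D\in\mathcal D_m$. Hence the derivatives of $W_m$ of order $k\leqslant d+1$ are $O(\sigma_m2^{mk}\Xi_m)$. With $h=2^{-m}$, the increment of a derivative of order $d$ between $x$ and $y$ is therefore at most

$$Cm^{-3}\,\Xi_m\,\omega(h)\min\{1,|x-y|/h\}\leqslant Cm^{-3}\,\Xi_m\,\omega(|x-y|),$$

because $\omega$ is concave and nondecreasing. Thus $\mathbb E\|W_m\|=O(m^{-2})$. The series converges almost surely in $C^{d,\omega}(K)$, and $\mathbb E\|W\|<\infty$.

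Now fix $m$ and a member $S$ of size $L$. Split $\mathcal D_m$ into $2^n$ classes according to the parities of the coordinates of $j$. Fix one class, and condition on all variables except the $\xi_D$ with $D$ in this class. Each $\chi_D$ equals $1$ on $D$ and vanishes on the other cubes of its class. So, for the cubes of the class which meet $S$,

$$\min_{S\cap D}G=\eta\sigma_m(a_D-\xi_D),$$

where the numbers $a_D$ are determined by the conditioning. If the set in (3) meets $D$, then $a_D-\xi_D$ is within $1$ of the smallest such number in the class.

Since $(1-1/e)^4<1/4$, Proposition 3 shows that the set in (3) meets more than $2^{n+2}(L+m)$ cubes with probability at most $2^n4^{-L-m}$. The sum of these probabilities over all pairs $(S,m)$ is at most

$$2^n\sum_{L,m\geqslant1}2^L4^{-L-m}<\infty .$$

By the Borel–Cantelli lemma, almost surely only finitely many pairs are exceptional, and these are covered by enlarging $C$. The argument for $-G$ is the same, with $\xi'_D$ in place of $\xi_D$. Density follows from Markov's inequality on taking $\eta$ small. □

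The following lemma restates (3) at the scale of the linearization error. Put

$$\rho=\ell^{3/2}H/\sqrt\varepsilon\geqslant1 .$$

LEMMA 6. *Let $G$ be isolating and let $\kappa\geqslant1$ be a constant. If $S$ has size at most $L$ and $h>0$ satisfies $\kappa h^2\geqslant\varepsilon/4$, then the set*

$$S(h)=\{x\in S:\ G(x)\leqslant\min\nolimits_SG+\kappa h^2\}$$

*can be covered by $O(L+\ell)$ cubes of side $O(\rho h)$.*

*Proof.* Choose $C_0>0$ with $C_0^2\geqslant\max\{4\kappa,\kappa/\eta\}$, and put $\lambda=C_0\ell^{3/2}h/\sqrt\varepsilon$. Then $\lambda\geqslant1$ and $\lambda H=C_0\rho h$. If $\lambda H>1/2$, the cube $K$ is a cover of the required kind.

Otherwise choose $m\geqslant1$ with $\lambda H\leqslant2^{-m}<2\lambda H$. By (2) we have $m\leqslant\ell$. Hence

$$\eta\sigma_m\geqslant\eta\ell^{-3}(\lambda H)^d\omega(H)\geqslant\eta\ell^{-3}\lambda^2\varepsilon=\eta C_0^2h^2\geqslant\kappa h^2,$$

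and (3) gives the cover. □

THEOREM 7. *Let $G$ be isolating for a coded family. On every member $S$ of size at most $L$, an $\varepsilon$-minimizer of $G$ and one of $-G$ can be found with*

$$O\big(L\,\ell^{\,2+3n/2}\,(H/\sqrt\varepsilon)^n\big)$$

*linear problems, in each of which $Z$ is a cube.*

*Proof.* It is enough to consider $G$. We proceed in stages $i=0,1,\dots$, with $h=2^{-i}$. The *cells* of stage $i$ are the cubes of $\mathcal D_i$. To *examine* a cell $Z$ with center $z$, we minimize $\nabla G(z)^Tx$ over $S\cap Z$. If this set is nonempty, Taylor's formula shows that the answer $x_Z$ satisfies

$$G(x_Z)\leqslant\min_{S\cap Z}G+\tfrac12\kappa h^2 \tag{4}$$

for a constant $\kappa\geqslant1$.

At stage $0$ all cells are examined. At each stage let $v$ be the least value $G(x_Z)$ obtained, and retain the feasible cells with $G(x_Z)\leqslant v+\frac12\kappa h^2$. If $\kappa h^2\leqslant\varepsilon$, stop and return a point of value $v$. Otherwise, examine at the next stage the subcells of the retained cells.

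By (4), an examined cell which contains a minimizer of $G$ on $S$ is retained. By induction there is such a cell at every stage, so $v\leqslant\min_SG+\frac12\kappa h^2$. This proves that the output is correct. It also shows that every retained cell meets $S(h)$.

There are $O(\ell)$ stages, and $\kappa h^2\geqslant\varepsilon/4$ at each of them. By Lemma 6, each stage retains $O((L+\ell)\rho^n)$ cells. The total is $O(\ell(L+\ell)\rho^n)$, which gives the bound. □

For polytopes, the dimension in this estimate can be replaced with the index.

THEOREM 8. *Let $G$ be isolating for the rational polytopes and have index $\nu\geqslant1$. Then*

$$N(G;\varepsilon,L)\leqslant C\,\ell^{\,3+3\nu/2}\,\varepsilon^{-\nu/2}\min\{1,LH^\nu\}.$$

*Proof.* For each $x\in K$ there is a $\nu\times n$ matrix $U$ such that $\nabla^2G(x)$ is positive definite on $\{v:\nabla G(x)^Tv=0,\ Uv=0\}$. By Proposition 2 and compactness, $K$ is a finite union of closed boxes $K_j$, with matrices $U_j$ and a common $\lambda>0$, such that

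$$\nabla^2G+\lambda\nabla G\nabla G^T+\lambda U_j^TU_j\succ0\quad\text{on }K_j .$$

Put $\Gamma=e^{\lambda G}$ and $M=\lambda^2\max_K\Gamma$. Since $\nabla^2\Gamma=\lambda\Gamma(\nabla^2G+\lambda\nabla G\nabla G^T)$, the function

$$\psi(x)=\Gamma(x)+M|U_jx-u|^2$$

has a positive definite Hessian on $K_j$, and this Hessian does not depend on $u\in\mathbb R^\nu$.

Run the procedure of Theorem 7 with different cells. The cells of stage $i$ are now the nonempty sets $Z=\{x\in K_j:U_jx\in B\}$, where $B$ is a cube of the grid of side $h=2^{-i}$ in $\mathbb R^\nu$. There are $O(h^{-\nu})$ of them, and each is the union of at most $2^\nu$ cells of the next stage.

If $u$ is the center of $B$, then $0\leqslant\psi-\Gamma\leqslant M\nu h^2$ on $Z$. Lemma 4 gives an $h^2$-minimizer $x_Z$ of $\psi$ on $S\cap Z$ with $O(\ell)$ linear problems. This point minimizes $\Gamma$ on $S\cap Z$ to within $(1+M\nu)h^2$. As $\Gamma$ is bounded away from zero, (4) holds for a suitable constant $\kappa$.

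As before, the output is correct and all retained cells meet $S(h)$. A cube of side $O(\rho h)$ meets only $O(\rho^\nu)$ of the new cells. So each of the $O(\ell)$ stages examines

$$O\big(\min\{\varepsilon^{-\nu/2},\,(L+\ell)\rho^\nu\}\big)$$

cells, at a cost of $O(\ell)$ linear problems per cell. □

REMARK 9. Both procedures use only values and gradients of $G$, together with finitely many constants attached to $G$. Their side constraints consist of at most $4n$ linear inequalities. We do not claim that $G$ can be evaluated in polynomial time. Also, the constants in the bounds grow as $\eta\to0$, so the bounds do not pass to the unperturbed function.

## 4. A Lower Bound for Objectives with Curved Level Sets

We now show that no function of the same smoothness and index does substantially better than Theorem 8. The plan is to describe briefly a polytope which follows a level set very closely, and to hide a better point at one of many places beside it. The configuration in the first lemma is modeled on the hiding sets of Kaibel and Weltge [12].

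LEMMA 10. *Let $S_0\subseteq K$ be a polytope and let $p_1,\dots,p_r\in K$ satisfy $F(p_i)<\min_{S_0}F-\varepsilon$. Suppose that every segment $[p_i,p_j]$ with $i\neq j$ meets $S_0$, and that every $S_i=\operatorname{conv}(S_0\cup\{p_i\})$ is a rational polytope of size at most $L$. Then $N(F;\varepsilon,L)\geqslant r-1$.*

*Proof.* We first claim that a convex set $Y$ disjoint from $S_0$ meets at most one of $S_1,\dots,S_r$. Suppose that $y_i\in Y\cap S_i$ and $y_j\in Y\cap S_j$ with $i\neq j$. Some affine function is positive on $[y_i,y_j]$ and negative on $S_0$. It must be positive at $p_i$ and at $p_j$, which is impossible because $[p_i,p_j]$ meets $S_0$.

Answer every linear problem as if the feasible set were $S_0$. If the answer is $\bar x$, put $Y=\{x\in Z:c^Tx<c^T\bar x\}$. If the problem is infeasible, put $Y=Z$. The answer is correct for every $S_i$ which misses $Y$, hence for all $i$ but at most one.

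A method which poses at most $r-2$ problems must therefore return the same point $x$ for two different polytopes $S_i$ and $S_j$. Being an $\varepsilon$-minimizer on $S_i$, this point is not in $S_0$. This contradicts the claim with $Y=\{x\}$. □

Our building block is the function $\theta(\tau)=\sqrt{1+\tau^2}$. Short polyhedral approximations of its epigraph follow from the work of Ben-Tal and Nemirovski [3]. We need one with rational data, and we derive it from the sawtooth expansion of the square [22], as formulated by linear inequalities in [2].

LEMMA 11. *For $m\geqslant1$ there is a rational linear system in $\tau$, $z$ and auxiliary variables, with $O(m)$ nonzero coefficients of $O(m)$ bits each, such that:*

(i) *it is solvable whenever $z\geqslant\theta(\tau)$;*

(ii) *if it is solvable, then $z\geqslant(1-2\cdot4^{-m})\theta(\tau)$.*

*Proof.* Write $w=z+1$ and consider the system

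$$z\geqslant1,\qquad|\tau|\leqslant y_0\leqslant w,\qquad0\leqslant y_i\leqslant\min\{2y_{i-1},\,2w-2y_{i-1}\}\quad(1\leqslant i\leqslant m),$$

$$z-1\geqslant y_0-\sum_{i=1}^m4^{-i}y_i-4^{-m}w .$$

Let $p(t)=t(1-t)$. For $t\in[0,1]$ and $T=\min\{2t,2-2t\}$ we have $4p(t)=T+p(T)$, and the right side increases with $T\in[0,1]$. Put $t_i=y_i/w$. The first line of the system gives $4p(t_{i-1})\geqslant t_i+p(t_i)$, and hence

$$t_0-\sum_{i=1}^m4^{-i}t_i\geqslant t_0^2+4^{-m}p(t_m).$$

Equality holds when $y_1,\dots,y_m$ are successively chosen as large as possible.

If $z\geqslant\theta(\tau)$, then $(z-1)/w\geqslant\tau^2/w^2$. The choice just described, with $y_0=|\tau|$, then solves the system. This proves (i).

Conversely, any solution satisfies $\theta(\tau)^2-z^2\leqslant4^{-m}w^2$. If $z<\theta(\tau)$, we divide by $\theta(\tau)+z\geqslant w$ and get $\theta(\tau)-z\leqslant4^{-m}w\leqslant2\cdot4^{-m}\theta(\tau)$. This proves (ii). □

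Nonnegative combinations of finitely many such blocks reproduce the Taylor polynomials of any strongly convex function near a given point.

LEMMA 12. *Let $\phi$ be of class $C^{d,\omega}$ near $0\in\mathbb R^\nu$, with $\nabla^2\phi(0)\succ0$. There are rational affine functions $\tau_1,\dots,\tau_k$ on $\mathbb R^\nu$ and a neighborhood $\mathcal U$ of $0$ with the following property. For every $v\in\mathcal U$ there is a function*

$$\psi_v(u)=a_0+a^Tu+\sum_{i=1}^k\lambda_i\theta(\tau_i(u)),\qquad\lambda_i\geqslant0,$$

*whose coefficients are bounded uniformly in $v$, such that*

$$|\psi_v(u)-\phi(u)|\leqslant C|u-v|^d\omega(|u-v|)\qquad\text{for all }u\in\mathcal U.$$

*Proof.* Let $\mathcal V$ be the space of polynomials in $\nu$ variables whose terms have degrees $2,\dots,d$. Let $J_vf\in\mathcal V$ be the corresponding part of the Taylor expansion of $f$ at $v$. Let $\mathcal C$ be the convex cone generated by the polynomials $J_0(\theta\circ\tau)$, with $\tau$ rational and affine. Its closure $\overline{\mathcal C}$ contains these polynomials for all real affine $\tau$.

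For a compactly supported $C^\infty$ function $w\geqslant0$ on $\mathbb R$ and $\delta>0$, put

$$f_\delta(t)=\frac\delta2\int w(y)\,\theta\Big(\frac{t-y}\delta\Big)\,dy .$$

For every $e\in\mathbb R^\nu$ we have $J_0[f_\delta(e^Tu)]\in\overline{\mathcal C}$. Since $\theta''\geqslant0$ and $\int\theta''=2$, the function $f''_\delta$ is the convolution of $w$ with an approximate identity. As $\delta\to0$ it converges to $w$ with all derivatives. Therefore

$$\sum_{j=2}^d\frac{w^{(j-2)}(0)}{j!}(e^Tu)^j\in\overline{\mathcal C}.$$

The numbers $w^{(j-2)}(0)$ can be prescribed freely, subject to $w(0)>0$. Hence $\overline{\mathcal C}$ contains $(e^Tu)^2$ and $\pm(e^Tu)^j$ for $3\leqslant j\leqslant d$. Powers of linear forms span the homogeneous polynomials of each degree. So $\overline{\mathcal C}$ contains every element of $\mathcal V$ whose quadratic part is positive semidefinite. It follows that $J_0\phi$ is interior to $\overline{\mathcal C}$, and hence, by convexity, to $\mathcal C$.

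Choose finitely many generators of $\mathcal C$ which span $\mathcal V$. Subtracting a small positive multiple of their sum from $J_0\phi$ leaves an element of $\mathcal C$. We thus obtain $\tau_1,\dots,\tau_k$ such that the linear system

$$\sum_{i=1}^k\lambda_iJ_v(\theta\circ\tau_i)=J_v\phi$$

has full row rank and a strictly positive solution when $v=0$. By continuity, it has a positive, uniformly bounded solution for all $v$ in a small ball $\mathcal U$.

Choose $a_0$ and $a$ so that $\psi_v$ and $\phi$ have the same value and gradient at $v$. Then $\psi_v-\phi$ is uniformly bounded in $C^{d,\omega}$, and its derivatives of order at most $d$ vanish at $v$. Taylor's formula gives the estimate. □

THEOREM 13. *Let $F\in C^{d,\omega}(K)$. Suppose that at some interior point the gradient is nonzero and the restricted Hessian has at least $\nu\geqslant1$ negative eigenvalues. There are $c_0,C>0$ such that, for all small $\varepsilon$ and all $L\geqslant C\ell^2$,*

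$$N(F;\varepsilon,L)\geqslant c_0\,\varepsilon^{-\nu/2}\min\{1,\ LH^\nu/\ell^2\}.$$

*Proof.* We first write a piece of a level set as a convex graph. Let $x_0$ be the given point and put $e=\nabla F(x_0)$. Let the $\nu$ columns of $V$ be a basis of a subspace of $e^\perp$ on which $\nabla^2F(x_0)$ is negative definite. Put

$$\Phi(u,z)=x_0+Vu+ze,\qquad t=F(x_0).$$

Since $\partial_z(F\circ\Phi)(0,0)>0$, the equation $F(\Phi(u,z))=t$ defines a function $z=\phi(u)$ near the origin. It satisfies

$$\nabla^2\phi(0)=-V^T\nabla^2F(x_0)V/|e|^2\succ0 .$$

The conditions $\partial_z(F\circ\Phi)(0,0)>0$ and $\nabla^2\phi(0)\succ0$ persist under small changes of $(x_0,V,e)$. We may therefore take these data to be rational, redefining $t$ and $\phi$ accordingly. Implicit differentiation shows that $\phi$ is of class $C^{d,\omega}$.

Choose positive rationals $R_0,\zeta,\mu$ such that, with $\Omega=[0,R_0]^\nu\times[-\zeta,\zeta]$:

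- $\Phi(\Omega)\subseteq K$, and $\partial_z(F\circ\Phi)\geqslant\mu$ on $\Omega$;
- on $[0,R_0]^\nu$ we have $|\phi|\leqslant\zeta/2$ and $\nabla^2\phi\succeq\mu I$, and Lemma 12 applies there.

Next we construct $S_0$. Let $h$ be a power of $2$ with $H/2<h\leqslant H$. Let $J$ be a positive integer, to be chosen below, with $R=Jh\leqslant R_0$. Divide $[0,R]^\nu$ into $J^\nu$ cubes of side $h$. On each such cube $B$, Lemma 12, applied at a corner $v$, gives $|\psi_v-\phi|=O(\varepsilon)$. This remains true after rounding the coefficients of $\psi_v$ to $O(\ell)$ bits, keeping $\lambda_i\geqslant0$. Consider the system

$$u\in B,\qquad a_0+C_12^{-\ell}+a^Tu+\sum_{i=1}^k\lambda_iw_i\leqslant z\leqslant\zeta,$$

where each pair $(\tau_i(u),w_i)$ is subject to the system of Lemma 11 with $m=\ell$. For a large enough integer constant $C_1$ and a further constant $C_2$, its projection $E_B$ on the variables $(u,z)$ satisfies

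$$\{u\in B,\ \phi(u)+C_2\varepsilon\leqslant z\leqslant\zeta\}\ \subseteq\ E_B\ \subseteq\ \{u\in B,\ \phi(u)\leqslant z\leqslant\zeta\}. \tag{5}$$

Put $E=\operatorname{conv}\bigcup_BE_B$ and $S_0=\Phi(E)$. Since $\phi$ is convex, $z\geqslant\phi(u)$ on $E$. Hence $F\geqslant t$ on $S_0$.

We now place the hidden points. Let $\Delta$ be a power of $2$ with $C_3\sqrt\varepsilon\leqslant\Delta<2C_3\sqrt\varepsilon$, where the constant $C_3>0$ satisfies $\mu C_3^2/8\geqslant C_2+3/\mu$. Let $u_1,\dots,u_r$ be the points of $\Delta\mathbb Z^\nu$ in $[0,R]^\nu$, so that $r\geqslant(R/\Delta)^\nu$. Choose rationals $z_i$ of $O(\ell)$ bits with

$$\phi(u_i)-3\varepsilon/\mu\leqslant z_i\leqslant\phi(u_i)-2\varepsilon/\mu,$$

and put $p_i=\Phi(u_i,z_i)$. For small $\varepsilon$ we have $(u_i,z_i)\in\Omega$, and so $F(p_i)\leqslant t-2\varepsilon$. For $i\neq j$, strong convexity gives

$$\frac{z_i+z_j}2\geqslant\phi\Big(\frac{u_i+u_j}2\Big)+\frac{\mu\Delta^2}8-\frac{3\varepsilon}\mu\geqslant\phi\Big(\frac{u_i+u_j}2\Big)+C_2\varepsilon .$$

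By (5), the midpoint of $[p_i,p_j]$ lies in $S_0$.

It remains to bound the size of $S_i=\operatorname{conv}(S_0\cup\{p_i\})$. By Balas' formulation [1], the convex hull of finitely many nonempty polytopes $\{x:A_jx+B_jy\leqslant a_j\text{ for some }y\}$ is described by

$$x=\sum_jx^j,\qquad A_jx^j+B_jy^j\leqslant t_ja_j,\qquad t_j\geqslant0,\qquad\sum_jt_j=1 .$$

Thus $S_i$ has a description with $O(J^\nu\ell)$ nonzero coefficients. Since $J=O(\varepsilon^{-1/2})$, each coefficient and its position take $O(\ell)$ bits. The size of $S_i$ is therefore at most $C_4J^\nu\ell^2$.

For $L\geqslant C_4\ell^2$ and small $\varepsilon$, take

$$J=\Big\lfloor\min\Big\{\frac{R_0}h,\ \Big(\frac L{C_4\ell^2}\Big)^{1/\nu}\Big\}\Big\rfloor\geqslant1 .$$

Then $R^\nu$ is at least a constant multiple of $\min\{1,LH^\nu/\ell^2\}$. By (2) we have $r\geqslant2$ for small $\varepsilon$. Lemma 10 now gives $N(F;\varepsilon,L)\geqslant r-1\geqslant\frac12(R/\Delta)^\nu$, which is the required bound. □

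Lemma 5, Theorem 8 and Theorem 13 together determine the least cost that a function of given smoothness and index can have.

COROLLARY 14. *Let $1\leqslant\nu\leqslant n-1$ and put $T(\varepsilon,L)=\varepsilon^{-\nu/2}\min\{1,LH^\nu\}$.*

(i) *Every $F\in C^{d,\omega}(K)$ of index $\nu$ satisfies $N(F;\varepsilon,L)\geqslant c_0\ell^{-2}\,T(\varepsilon,L)$ for small $\varepsilon$ and $L\geqslant C\ell^2$.*

(ii) *Among the functions of index $\nu$ in $C^{d,\omega}(K)$, those satisfying $N(F;\varepsilon,L)\leqslant C\ell^{\,3+3\nu/2}\,T(\varepsilon,L)$ for all $\varepsilon$ and $L$ are dense.*

## 5. Smoothness and Pseudolinearity in Optimization

We can now say exactly when reducibility characterizes the pseudolinear functions.

THEOREM 15. *For a modulus $\omega$ the following conditions are equivalent:*

(i) *every reducible $F\in C^{2,\omega}(K)$ without stationary points is pseudolinear on the interior of $K$;*

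(ii) *the reducible functions are not dense in $C^{2,\omega}(K)$;*

(iii) $\displaystyle\liminf_{h\to0^+}\ \omega(h)\log^a(1/h)=0$ *for every $a>0$.*

*Proof.* Here $d=2$, so $H/\sqrt\varepsilon=\omega(H)^{-1/2}$. By (2), $\log(1/H)$ and $\ell$ have the same order.

(i)⇒(ii) The functions of index $n-1$ form an open set. It is nonempty, since it contains $-|x-z|^2$ for $z\notin K$. By Proposition 1 none of its members is pseudolinear, so none is reducible.

(ii)⇒(iii) If (iii) fails for some $a$, then $H/\sqrt\varepsilon=O(\ell^{a/2})$. By Theorem 7 all isolating functions are then reducible, and by Lemma 5 they are dense.

(iii)⇒(i) Let $F$ have no stationary points and suppose that it is not pseudolinear. By Proposition 1, one of $F$ and $-F$ satisfies the assumptions of Theorem 13 with $\nu=1$. For this function and all small $\varepsilon$,

$$N(\,\cdot\,;\varepsilon,\ell^3)\geqslant c_0H/\sqrt\varepsilon=c_0\,\omega(H)^{-1/2}.$$

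As $\varepsilon$ varies, $H$ takes all small positive values. By (iii), no polynomial in $\ell$ bounds the right side, so $F$ is not reducible. □

Three degrees of regularity deserve separate mention.

**Case 1 – the objective is of class $C^2$**

COROLLARY 16. *Let $F\in C^2(K)$ and $\delta>0$.*

(i) *For any coded family there is $G$ with $\|G-F\|_{C^2}<\delta$ which can be minimized and maximized to accuracy $\varepsilon$, over every member of size at most $L$, with $O(L\ell^{2n+2})$ linear problems.*

(ii) *If the family is that of the rational polytopes and $F$ has index $n-1$, then $G$ can be chosen so that, in addition, an exact minimizer is found with a number of linear problems polynomial in $L$.*

*Proof.* Polynomials are dense in $C^2(K)$, so we may assume that $F$ is a polynomial. Take $d=2$ and the modulus given by $\omega(h)=2/(2+\ln(1/h))$ on $(0,1]$ and $\omega(h)=1$ for $h\geqslant1$. Then $H/\sqrt\varepsilon=O(\ell^{1/2})$. Let $G=F+\eta W$ with $\eta$ small, in the coordinates of Section 3.

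(i) This follows from Lemma 5 and Theorem 7.

(ii) Let $x\neq y$ be rational points of $K$ of encoding length at most $p$. Then $\|x-y\|_\infty\geqslant4^{-p}$. For $m=2p+1$, a cube $D\in\mathcal D_m$ containing $x$ has $\chi_D(x)=1$ and $\chi_D(y)=0$. Conditioning on all variables except $\xi_D$, we get

$$\Pr\big(|G(x)-G(y)|\leqslant\eta\sigma_m8^{-p}\big)\leqslant2\cdot8^{-p}.$$

There are at most $4^{p+1}$ such pairs. By the Borel–Cantelli lemma, almost surely there is $C$ such that $|G(x)-G(y)|>2^{-Cp}$ for all $p$ and all such pairs. Fix an isolating $G$ with this property, of index $n-1$ and within $\delta$ of $F$.

Along any segment of $K$, the second derivative of $G$ is negative wherever the first derivative vanishes. It follows that

$$\nabla G(x)^T(v-x)\leqslant0\quad\Rightarrow\quad G(v)\leqslant G(x). \tag{6}$$

Indeed, $G$ initially decreases from $x$ towards $v$, and it has no minimum in the interior of $[x,v]$. Applying (6) at a minimizer shows that the minimum over a polytope $S$ is attained at a vertex.

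The vertices of $S$ have encoding length at most $p$, where $p$ is polynomial in $L$ [20, Theorem 10.2]. Use (i) to find a $2^{-Cp}$-minimizer $x$. Then find a vertex $v$ minimizing $\nabla G(x)^Tv$ over $S$. This takes at most $n+1$ linear problems, if ties are broken lexicographically. By (6), $G(v)$ is within $2^{-Cp}$ of the value of an optimal vertex, so $v$ is that vertex. □

The factor $L$ in (i) cannot be removed. Every $C^2$ function belongs to $C^{2,\omega}(K)$ for some modulus $\omega$. So, if its restricted Hessian has a negative eigenvalue at some interior point, Theorem 13 gives $N\geqslant c_0\min\{\varepsilon^{-1/2},L/\ell^2\}$ for small $\varepsilon$ and $L\geqslant C\ell^2$.

**Case 2 – the objective has Hölder smoothness $s>2$**

This means that $d<s\leqslant d+1$ and $\omega(h)=h^{s-d}$, so that $H=\varepsilon^{1/s}$. Corollary 14 then holds with

$$T(\varepsilon,L)=\varepsilon^{-\nu/2}\min\{1,L\varepsilon^{\nu/s}\}.$$

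In particular, every such function of index $\nu\geqslant1$ satisfies

$$\liminf_{\varepsilon\to0}\frac{\log N(F;\varepsilon,\ell^3)}{\log(1/\varepsilon)}\geqslant\nu\Big(\frac12-\frac1s\Big).$$

For a dense set of them the limit exists and equals the right side. This least exponent tends to $0$ as $s\to2$ and to $\nu/2$ as $s\to\infty$.

**Case 3 – the objective is a quadratic fractional function**

Here Theorem 13 applies for every $s$. It shows that, in our model, no case can be added to the list in [4, Section 5].

COROLLARY 17. *Let $g$ be of the form* (1) *and let $K\subset X$. Then $g$ is reducible if and only if it is affine, or linear fractional, or of the form*

$$g(x)=\alpha b^Tx+\beta+\frac{\alpha\gamma}{b^Tx+b_0},\qquad\alpha,\beta,\gamma\in\mathbb R. \tag{7}$$

*In all other cases, one of $N(\pm g;\varepsilon,\ell^3)$ is at least $\varepsilon^{-1/2+o(1)}$.*

*Proof.* ⇐) Affine and linear fractional functions are pseudolinear. For (7), minimize and maximize $b^Tx$ over $S$. The segment joining the two answers contains a minimizer and a maximizer of $g$.

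⇒) If the restricted Hessian is nonzero at some nonstationary interior point, Theorem 13 with $\nu=1$ and arbitrarily large $s$ gives the stated lower bound. Suppose that there is no such point and that $g$ is not constant. By Proposition 1, $g$ is pseudolinear on some ball without stationary points. Its level sets in that ball contain pieces of hyperplanes [4, Proposition 5].

Write $g=P/l$, where $l(x)=b^Tx+b_0$. If $\deg P\leqslant1$, then $g$ is linear fractional. Otherwise, for all $t$ in an open interval, the quadratic polynomial $P-tl$ vanishes on a hyperplane, so that

$$P-tl=(a_1^Tx+\alpha_1(t))(a_2^Tx+\alpha_2(t)).$$

The quadratic part does not depend on $t$. By unique factorization, the nonzero vectors $a_1,a_2$ can be taken independent of $t$.

If $a_1$ and $a_2$ are parallel, comparing linear terms for two values of $t$ shows that $b$ is parallel to them. Then $P$ is a polynomial in $b^Tx$, and division by $l$ gives (7).

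If they are independent, the linear terms show that $\alpha_1$ and $\alpha_2$ are affine in $t$. Their product is affine too, so one of them is constant. The corresponding factor divides both $P$ and $l$, and $g$ is affine. □

The three cases can be seen together in one example from [4].

EXAMPLE 18. On $K=[1,2]^2$ consider the second pair of functions in [4, Example 16]:

$$f(x)=2(2x_1+x_2)-\frac1{2x_1+x_2},\qquad g(x)=f(x)+x_1-x_2 .$$

One linear problem minimizes $f$ exactly. The gradient of $g$ is never a multiple of $b=(2,1)^T$. So every $v\neq0$ orthogonal to it has $b^Tv\neq0$, and

$$v^T\nabla^2g(x)v=-\frac{2(b^Tv)^2}{(b^Tx)^3}<0 .$$

Thus $g$ has index $1$, and we obtain the following.

- Minimizing $g$ over polytopes of size at most $\ell^3$ takes at least $\varepsilon^{-1/2+o(1)}$ linear problems.
- Over the same polytopes, every function with a Lipschitz Hessian which is close enough to $g$ in $C^2$ takes at least a constant times $\varepsilon^{-1/6}$. Some such functions, arbitrarily close to $g$, attain this bound up to logarithmic factors.
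- There are functions arbitrarily close to $g$ in $C^2$ which are minimized exactly, over every rational polytope in $K$, by a number of linear problems polynomial in the size of the polytope.
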